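# A Short Proof of Bootstrap Consistency for First-Price Pacing Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price pacing equilibrium (FPPE) describes the outcome of first-price auctions among budget-constrained buyers. Liao and Kroer (2024) proposed a bootstrap for its pacing multipliers and proved it consistent in markets without degenerate buyers. Their proof uses epi-convergence, bootstrap empirical process theory, and an earlier central limit theorem for FPPE. We give a short proof that needs none of these. Buyers with leftover budget are eventually *exactly* unpaced in the observed market, so the bootstrap reduces to a linear function of a resampled mean. The inequality that shows this also yields the limit distribution of FPPE, which we derive from scratch. The argument uses only finite-dimensional limit theorems, and it removes both rate conditions on the tuning parameters.

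## 1. Introduction

The bootstrap estimates a sampling distribution from a single dataset. This is useful on advertising platforms, where one typically observes only one market. FPPE (Conitzer et al., 2022) models such a market: each buyer's bids are scaled by a multiplier in $(0,1]$, which falls below one only if the buyer's budget binds.

Two features complicate inference. The allocation of an item jumps when two bids cross, and the multipliers of buyers with leftover budget lie on the boundary of the parameter space. The main theorem of Liao and Kroer (2024, Theorem 4) gives a consistent bootstrap in the presence of both. This paper makes three contributions concerning that theorem.

**We prove bootstrap consistency by solving the bootstrap program.** With probability tending to one, the program has a closed-form solution. Consistency then follows from the central limit theorem for bounded random vectors.

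**We derive the target distribution from the same two lemmas.** No earlier statistical result on FPPE or on $M$-estimators is assumed. Table 1 shows what replaces each ingredient of the original proof.

**We remove the rate conditions.** The original theorem requires $\sqrt t\,\epsilon_t\to\infty$ and $\sqrt t\,\delta_t\to c\in(0,\infty]$ for its two vanishing tuning sequences. We only need them to be positive.

| Task | Liao and Kroer (2024) | This paper |
|---|---|---|
| Rate and limit distribution | Shapiro (1989), with equicontinuity from VC theory (Liao and Kroer, 2023) | One subgradient inequality and a variance bound |
| Finding the unpaced buyers | An $o_p(t^{-1/2})$ rate taken from the limit theorem | Exact identification, from the same inequality |
| Bootstrap score | Bootstrap equicontinuity (Wellner and Zhan, 1996) | CLT for bounded vectors |
| Bootstrap minimizer | Consistency, epi-convergence of cones, and the argmin argument of Hong and Li (2020) | A linear system |

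*Table 1: Ingredients of the two proofs.*

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector, and $M^\dagger$ for the pseudoinverse. The items $\theta^1,\theta^2,\dots$ are i.i.d., and $P_tg=\frac1t\sum_{\tau\le t}g(\theta^\tau)$. The operator $P_t^b$ averages over $t$ draws with replacement from $\theta^1,\dots,\theta^t$. Equivalently, it uses multinomial weights independent of the items.

**Bootstrap Consistency.** Let $\mathrm{BL}_1$ be the set of 1-Lipschitz functions $\mathbb R^n\to[-1,1]$. For a bootstrap statistic $X_t$ and a law $L$, the notation $X_t\overset{p}{\rightsquigarrow}L$ means

$$
\sup_{\varphi\in\mathrm{BL}_1}\Big|\mathbb E[\varphi(X_t)\mid\theta^1,\dots,\theta^t]-\int\varphi\,dL\Big|\overset{p}{\to}0. \tag{1}
$$

Related work and the origins of the ideas used here are discussed in App A.

## 2. Review of FPPE

We use the model of Liao and Kroer (2024). It has $n$ buyers and the following elements.

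- Buyer $i$ has a *budget* $b_i>0$. Let $\underline b=\min_ib_i$.
- Buyer $i$ has a measurable *valuation* $v_i:\Theta\to[0,\bar v]$, where $\bar v<\infty$.
- The *supply* $s$ is a probability distribution on the item set $\Theta$, from which the items are drawn.

For $\beta\in(0,\infty)^n$, define the highest bid and the dual Eisenberg–Gale (EG) objectives by

$$
f(\theta,\beta)=\max_i\beta_iv_i(\theta),\qquad F(\theta,\beta)=f(\theta,\beta)-\sum_ib_i\log\beta_i,
$$

$$
H(\beta)=\mathbb EF(\cdot,\beta),\qquad H_t(\beta)=P_tF(\cdot,\beta).
$$

Fix any measurable selection of subgradients $D_F(\theta,\beta)\in\partial_\beta F(\theta,\beta)$. It has the form

$$
D_F(\theta,\beta)=\mu(\theta,\beta)-(b_i/\beta_i)_{i\le n},\qquad
\mu(\theta,\beta)\in\operatorname{conv}\{v_i(\theta)e_i:\beta_iv_i(\theta)=f(\theta,\beta)\}. \tag{2}
$$

Thus $\mu$ records who wins the item and at what value, and $\|\mu\|\le\bar v$. The other term in $D_F$ does not depend on $\theta$, so it cancels under centering. Put $\mu^*=\mu(\cdot,\beta^*)$, with $\beta^*$ defined next.

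### 2.1. First-Price Pacing Equilibrium

**Definition 1 (Limit and finite FPPE).** The limit FPPE consists of multipliers $\beta^*\in(0,1]^n$ and prices $p^*=f(\cdot,\beta^*)$ for which there are allocations $x_i:\Theta\to[0,1]$ with the following properties.

1. Only highest bidders receive any share of an item.
2. We have $\sum_ix_i\le1$, with equality wherever $p^*>0$.
3. The leftover budget $\delta_i^*=b_i-\mathbb E[x_ip^*]$ is nonnegative, and $\delta_i^*>0$ implies $\beta_i^*=1$.

The finite FPPE, with multipliers $\beta^\gamma$, is obtained by replacing $s$ with the empirical distribution of $\gamma=(\theta^1,\dots,\theta^t)$.

Like Liao and Kroer, we start from the standard characterization of the multipliers as unique minimizers (Conitzer et al., 2022; Gao and Kroer, 2023):

$$
\beta^*=\operatorname*{argmin}_{(0,1]^n}H,\qquad \beta^\gamma=\operatorname*{argmin}_{(0,1]^n}H_t. \tag{3}
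$$

The buyers split into those who are paced, those with leftover budget, and those who are *degenerate*:

$$
I_<=\{i:\beta_i^*<1\},\quad I_{=>}=\{i:\beta^*_i=1,\ \delta_i^*>0\},\quad I_{==}=\{i:\beta_i^*=1,\ \delta_i^*=0\}.
$$

### 2.2. Assumptions

Both assumptions are those of the original theorem.

**Assumption 1 (SCS).** $I_{==}=\emptyset$.

**Assumption 2 (SMO).** $H$ is $C^2$ near $\beta^*$.

SMO is in force throughout. Since $\mathbb Ef$ is convex, the Hessian $\mathcal H=\nabla^2H(\beta^*)$ dominates $\operatorname{Diag}(b_i/(\beta_i^*)^2)$ and is positive definite.

## 3. Bootstrapping FPPE

We state the target distribution in Sec 3.1 and the main theorem in Sec 3.2.

### 3.1. The Limit Distribution of General FPPE

Let $\Sigma=\operatorname{Cov}[\mu^*]$. The proof of Lemma 1 shows that $F(\theta,\cdot)$ is differentiable at $\beta^*$ for almost every $\theta$, so $\Sigma=\operatorname{Cov}[\nabla F(\cdot,\beta^*)]$. Define the cone

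$$
C=\{h\in\mathbb R^n: h_i=0\text{ for }i\in I_{=>},\ \ h_i\le0\text{ for }i\in I_{==}\},
$$

and let $\mathcal J_{\mathsf{FPPE}}$ be the law of

$$
\operatorname*{argmin}_{h\in C}\ G^\top h+\tfrac12h^\top\mathcal Hh,\qquad G\sim\mathcal N(0,\Sigma). \tag{4}
$$

**Theorem 1** (Liao and Kroer, 2023, 2024). *Under SMO, $\sqrt t(\beta^\gamma-\beta^*)\overset d\to\mathcal J_{\mathsf{FPPE}}$.* Proof in App C.2.

Under SCS, $C$ is the range of $\Pi=\operatorname{Diag}(1\{i\in I_<\})$. For positive definite $M$, setting the derivatives in the free coordinates to zero gives

$$
\operatorname*{argmin}_{h\in C}\ g^\top h+\tfrac12h^\top Mh=-(\Pi M\Pi)^\dagger g. \tag{5}
$$

Here $(\Pi M\Pi)^\dagger$ is the inverse of the $I_<\times I_<$ block of $M$, padded with zeros. It is therefore continuous on positive definite matrices. In this case

$$
\mathcal J_{\mathsf{FPPE}}=\mathcal N\big(0,\ (\Pi\mathcal H\Pi)^\dagger\,\Sigma\,(\Pi\mathcal H\Pi)^\dagger\big).
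$$

### 3.2. Bootstrapping FPPE without Degenerate Buyers

The procedure of Liao and Kroer takes a threshold $\delta_t$, a stepsize $\epsilon_t$, and a symmetric matrix $\widehat{\mathcal H}$ computed from $\gamma$, such as their finite-difference Hessian. It sets

$$
\widehat I=\{i:\beta_i^\gamma>1-\delta_t\},\qquad \widehat B=\{\beta\in[0,1]^n:\beta_i=1\text{ for }i\in\widehat I\},
$$

$$
G^b=\sqrt t\,(P_t^b-P_t)D_F(\cdot,\beta^\gamma),
$$

and returns

$$
\beta^b\in\operatorname*{argmin}_{\beta\in\widehat B}\ \epsilon_t(G^b)^\top(\beta-\beta^\gamma)+\tfrac12(\beta-\beta^\gamma)^\top\widehat{\mathcal H}(\beta-\beta^\gamma). \tag{6}
$$

If there are several minimizers, any measurable choice is allowed.

**Theorem 2 (Main theorem).** *Assume SMO and SCS. Let $\delta_t$ and $\epsilon_t$ be any positive sequences tending to zero, and suppose $\widehat{\mathcal H}\overset p\to\mathcal H$. Then*

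$$
\epsilon_t^{-1}(\beta^b-\beta^\gamma)\overset p\rightsquigarrow\mathcal J_{\mathsf{FPPE}}.
$$

Proof in App C.3.

This contains Theorem 4 of Liao and Kroer (2024). It also permits $\epsilon_t=t^{-1/2}$, which their conditions exclude. With that choice, $\beta^b-\beta^\gamma$ has the same asymptotic scale as $\beta^\gamma-\beta^*$, so the draws need no rescaling.

Both proofs rest on two facts. First, a small change in the multipliers changes the winner of only a small fraction of the items. Second, the sample subgradient $g_t(\beta)=P_tD_F(\cdot,\beta)$ satisfies

$$
g_t(\beta)^\top(\beta-\beta^\gamma)\ \ge\ \tfrac12\,\underline b\,\|\beta-\beta^\gamma\|^2\qquad\text{for all }\beta\in(0,1]^n. \tag{7}
$$

We use (7) at three points. At $\beta^*$ it gives the $\sqrt t$ rate. At $\beta^\gamma$ with one coordinate raised to one, it identifies the buyers with leftover budget. At $\beta^*+h/\sqrt t$, with $h$ deterministic, it gives the limit distribution. No expansion at a random point is needed, which is why stochastic equicontinuity never enters.

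## 4. Future Directions

Theorem 2 concerns a fixed market. Our argument gives no uniform guarantee as a leftover budget approaches zero or a paced multiplier approaches one. A finite-sample bound in terms of these two margins would help practitioners judge when the approximation is reliable. It would also be useful to know how far the argument extends to dependent items, since (7) holds for every item sequence.

## A. Related Work

**Statistical Inference in Equilibrium Models.** Liao and Kroer (2023) proved Theorem 1 under SCS. Its general form, the estimator (6), and Theorem 2 under rate conditions are due to Liao and Kroer (2024). Theirs is the only earlier proof of the bootstrap theorem that we know. The absence of ties under SMO and the identity $\nabla H(\beta^*)=-\delta^*$ appear in Liao and Kroer (2023), and we reprove both. Liao, Gao and Kroer (2023) already used the gap between the two highest bids to study smoothness.

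**Convex $M$-estimators.** The use of convexity in place of empirical process theory goes back at least to Haberman (1989), Niemiro (1992), and Hjort and Pollard (1993). Our pointwise variance bound is borrowed from this literature. Brunel (2025) treats general convex constraints, which offers another route to Theorem 1. The usual argument there upgrades pointwise convergence of convex objectives to locally uniform convergence and then compares minimizers. We skip both steps by passing to the limit in (7) and applying the classical device of Minty (1962). Obtaining a rate from strong convexity is standard.

**Active Constraints and Score Bootstraps.** Exact identification of active constraints under strict complementarity is a familiar principle in optimization (Burke and Moré, 1988; Duchi and Ruan, 2021). Here it turns (6) into a score bootstrap, similar in spirit to that of Kline and Santos (2012). Fixing the data sequence and applying a triangular-array CLT is the classical treatment of a bootstrapped mean (Bickel and Freedman, 1981).

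## B. Review of Finite-Dimensional Limit Theorems

Besides the strong law of large numbers, Slutsky's lemma and the continuous mapping theorem, we use the following facts about random vectors. See van der Vaart (1998, Chapter 2) for (B1) and (B2), and Dudley (2002, Theorems 11.3.3 and 9.2.1) for (B3) and (B4).

**(B1)** A tight sequence has a subsequence that converges in distribution. If $X_t\overset d\to X$ and $\mathbb P(X_t\in K)\to1$ for a closed set $K$, then $X\in K$ almost surely.

**(B2)** For each $t$, let $\xi_{t1},\dots,\xi_{tt}$ be i.i.d., centered, and bounded by a constant independent of $t$. If $\operatorname{Cov}[\xi_{t1}]\to\Sigma$, possibly singular, then $t^{-1/2}\sum_j\xi_{tj}\overset d\to\mathcal N(0,\Sigma)$.

**(B3)** If $X_t\overset d\to X$, then $\sup_{\varphi\in\mathrm{BL}_1}|\mathbb E\varphi(X_t)-\mathbb E\varphi(X)|\to0$.

**(B4)** We have $X_t\overset p\to X$ if and only if every subsequence has a further subsequence converging to $X$ almost surely.

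## C. Proofs

Recall that $g_t(\beta)=P_tD_F(\cdot,\beta)$. Let $\Sigma_t(\beta)$ be the covariance of $\mu(\cdot,\beta)$ under $P_t$, and let $G_t=\sqrt t(P_t-\mathbb E)\mu^*$. Since $\mu^*$ is bounded, $G_t\overset d\to\mathcal N(0,\Sigma)$ and $G_t/\sqrt t\to0$ almost surely.

### C.1. Two Lemmas on the EG Objective

**Lemma 1 (Few items change hands).** *Assume SMO.*

*(a) There are sets $A_r\subset\Theta$, $r\ge0$, with $s(A_r)\to s(A_0)=0$ as $r\downarrow0$, such that $\mu(\theta,\beta)=\mu^*(\theta)$ whenever $\theta\notin A_r$ and $\|\beta-\beta^*\|\le r$.*

*(b) For $\beta$ near $\beta^*$, $\mathbb ED_F(\cdot,\beta)=\nabla H(\beta)$. Moreover $\nabla H(\beta^*)=-\delta^*$.*

*(c) Almost surely, every sequence $\beta_t\to\beta^*$ satisfies $g_t(\beta_t)\to-\delta^*$ and $\Sigma_t(\beta_t)\to\Sigma$.*

*Proof.* (a) Let $A_r$ be the set of items with $v(\theta)\ne0$ whose two highest bids at $\beta^*$ differ by at most $2\bar vr$. If $n=1$, let it be empty. Moving $\beta$ by at most $r$ moves each bid by at most $\bar vr$. So outside $A_r$, either $v(\theta)=0$ or the same buyer remains the sole highest bidder. In both cases $\mu$ is unchanged, by (2).

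As $r\downarrow0$, the sets $A_r$ decrease to $A_0$, so it remains to show $s(A_0)=0$. Consider

$$
f(\theta,\beta^*+re_i)+f(\theta,\beta^*-re_i)-2f(\theta,\beta^*).
$$

This is nonnegative by convexity. It equals $rv_i(\theta)$ on the set $T_i$ where buyer $i$ ties with another buyer for the highest bid. Its expectation is $o(r)$ because $\mathbb Ef$ is differentiable at $\beta^*$. Hence $\mathbb E[v_i1_{T_i}]=0$ for each $i$. Every $\theta\in A_0$ lies in some $T_i$ with $v_i(\theta)>0$, so $s(A_0)=0$.

(b) Taking expectations in the subgradient inequality shows that $\mathbb ED_F(\cdot,\beta)$ is a subgradient of $H$. Near $\beta^*$ it therefore equals $\nabla H(\beta)$. Outside $A_0$, an item with positive price goes entirely to its sole highest bidder, so $x_ip^*=\beta_i^*\mu_i^*$ almost everywhere. Thus

$$
\partial_iH(\beta^*)=\mathbb E\mu_i^*-b_i/\beta_i^*=-\delta_i^*/\beta_i^*=-\delta_i^*,
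$$

where the last step uses that $\delta_i^*=0$ or $\beta_i^*=1$.

(c) Work on the probability-one event where the strong law holds for $\mu^*$, for $\mu^*\mu^{*\top}$, and for the indicators of $A_{1/k}$, $k\in\mathbb N$. For any $\beta_t\to\beta^*$, part (a) gives

$$
\limsup_t P_t1\{\mu(\cdot,\beta_t)\ne\mu^*\}\le\inf_ks(A_{1/k})=0.
$$

Since $\mu$ is bounded, the first two sample moments of $\mu(\cdot,\beta_t)$ converge to $\mathbb E\mu^*$ and $\mathbb E[\mu^*\mu^{*\top}]$. The claim follows from (2) and (b). ∎

The event in (c) does not depend on the sequence $\beta_t$, so that sequence may depend on the data.

**Lemma 2 (Rate and exact identification).** *Assume SMO. Then (7) holds, and:*

*(a) $\sqrt t\,\|\beta^\gamma-\beta^*\|\le2\|G_t\|/\underline b$. In particular, $\beta^\gamma\to\beta^*$ almost surely.*

*(b) Almost surely, for all large $t$, $\beta_i^\gamma=1$ for every $i\in I_{=>}$.*

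*Proof.* The function $P_tf$ is convex, and the Hessian of $-\sum_ib_i\log\beta_i$ dominates $\underline b$ times the identity on $(0,1]^n$. With (3), this gives

$$
0\ge H_t(\beta^\gamma)-H_t(\beta)\ge g_t(\beta)^\top(\beta^\gamma-\beta)+\tfrac12\underline b\,\|\beta^\gamma-\beta\|^2,
$$

which is (7).

(a) By Lemma 1(b), $g_t(\beta^*)=G_t/\sqrt t-\delta^*$. Also $\delta^{*\top}(\beta^*-\beta^\gamma)\ge0$, because $\delta_i^*>0$ implies $\beta_i^*=1\ge\beta_i^\gamma$. So (7) at $\beta=\beta^*$ yields

$$
\tfrac12\underline b\,\|\beta^*-\beta^\gamma\|^2\le t^{-1/2}\|G_t\|\,\|\beta^*-\beta^\gamma\|.
$$

(b) Fix $i\in I_{=>}$ and let $\beta_t=\beta^\gamma+(1-\beta_i^\gamma)e_i$. By (7),

$$
(1-\beta_i^\gamma)\,e_i^\top g_t(\beta_t)\ge0.
$$

Almost surely $\beta_t\to\beta^*$ by (a), and then $e_i^\top g_t(\beta_t)\to-\delta_i^*<0$ by Lemma 1(c). Since $\beta_i^\gamma\le1$, this forces $\beta_i^\gamma=1$ for all large $t$. ∎

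### C.2. Proof of Theorem 1

Let $h_t=\sqrt t(\beta^\gamma-\beta^*)$. By Lemma 2(a), the pair $(G_t,h_t)$ is tight. By Lemma 2(b) and the constraints $\beta_i^\gamma\le1$, we have $\mathbb P(h_t\in C)\to1$.

*Step 1. Evaluate (7) at a deterministic point.* Fix $h\in C$. The point $\beta_t=\beta^*+h/\sqrt t$ lies in $(0,1]^n$ for large $t$. By (2) and Lemma 1(b),

$$
\sqrt t\,g_t(\beta_t)=\sqrt t\,\nabla H(\beta_t)+G_t+R_t,\qquad R_t=\sqrt t(P_t-\mathbb E)\big(\mu(\cdot,\beta_t)-\mu^*\big).
$$

Independence of the items and Lemma 1(a) give $\mathbb E\|R_t\|^2\le4\bar v^2s(A_{\|h\|/\sqrt t})\to0$. By SMO, $\sqrt t\,\nabla H(\beta_t)=-\sqrt t\,\delta^*+\mathcal Hh+o(1)$. The vector $\delta^*$ is supported on $I_{=>}$ and so is orthogonal to $C$. Multiplying (7) by $t$, we get, on the event $\{h_t\in C\}$,

$$
\big(G_t+\mathcal Hh+o_p(1)\big)^\top(h-h_t)\ge0. \tag{8}
$$

*Step 2. Pass to the limit.* Let $(G,X)$ be any subsequential limit in distribution of $(G_t,h_t)$, so that $G\sim\mathcal N(0,\Sigma)$. By (8), Slutsky's lemma and (B1), almost surely $X\in C$ and

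$$
(G+\mathcal Hh)^\top(h-X)\ge0.
$$

Almost surely this holds for all $h$ in a countable dense subset of $C$, and hence for all $h\in C$ by continuity. Replace $h$ by $X+\lambda(h-X)\in C$, divide by $\lambda\in(0,1]$, and let $\lambda\downarrow0$:

$$
(G+\mathcal HX)^\top(h-X)\ge0\qquad\text{for all }h\in C.
$$

This is the optimality condition of the strictly convex program (4), so $X$ is its solution. Every subsequential limit of the tight sequence $h_t$ therefore has law $\mathcal J_{\mathsf{FPPE}}$. ∎

### C.3. Proof of Theorem 2

By (B4), it suffices to show that the supremum in (1) tends to zero almost surely along any subsequence on which $\widehat{\mathcal H}\to\mathcal H$ almost surely. Restrict $t$ to such a subsequence. Fix an item sequence for which $\widehat{\mathcal H}\to\mathcal H$ and the almost sure conclusions of Lemmas 1 and 2 hold. From now on only the resampling is random.

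*Step 1. Identify the feasible set.* For $i\in I_{=>}$, eventually $\beta_i^\gamma=1>1-\delta_t$. For $i\in I_<$, eventually $\beta_i^\gamma<1-\delta_t$, since $\beta_i^\gamma\to\beta_i^*<1$. By SCS there are no other buyers. So for all large $t$,

$$
\widehat I=I_{=>},\qquad \widehat B=(\beta^\gamma+C)\cap[0,1]^n.
$$

*Step 2. Find the limit of the score.* By (2), $G^b$ is $t^{-1/2}$ times a sum of $t$ i.i.d. centered vectors, each bounded by $2\bar v$ and with covariance $\Sigma_t(\beta^\gamma)$. This covariance tends to $\Sigma$ by Lemma 1(c). Hence $G^b\overset d\to G\sim\mathcal N(0,\Sigma)$ by (B2).

*Step 3. Solve the program.* For large $t$, $\widehat{\mathcal H}$ is positive definite. By (5), the unique minimizer of the objective in (6) over the affine space $\beta^\gamma+C$ is $\beta^\gamma+\epsilon_tY_t$, where

$$
Y_t=-(\Pi\widehat{\mathcal H}\Pi)^\dagger G^b\ \overset d\to\ -(\Pi\mathcal H\Pi)^\dagger G\sim\mathcal J_{\mathsf{FPPE}}.
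$$

The coordinates of this minimizer in $I_{=>}$ equal one. Since $\epsilon_t\to0$, its coordinates in $I_<$ converge in probability to $\beta_i^*\in(0,1)$. So with probability tending to one it lies in $\widehat B$, and it is then the unique solution of (6). On that event,

$$
\epsilon_t^{-1}(\beta^b-\beta^\gamma)=Y_t.
$$

Thus $\epsilon_t^{-1}(\beta^b-\beta^\gamma)\overset d\to\mathcal J_{\mathsf{FPPE}}$ for the fixed item sequence, and (B3) completes the proof. ∎
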